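\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mse}{\mathrm{MSE}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Estimation of the Noise Distribution]{Adaptive Estimation of the Noise Distribution and Matrix Estimation at Proportional Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the whole distribution of the noise can be learned from one $m\times n$ matrix observed in i.i.d.\ noise, if $m\le n$ are comparable and the signal has rank up to $\rho m$. The signal itself cannot be estimated consistently in this regime. When only the rank is restricted, the noise distribution can be estimated consistently if and only if $\rho<1/2$ and the bound $e^{-w(x)}$ on its tails satisfies $\int^\infty w(x)x^{-2}dx=\infty$. When the entries of the signal also have bounded mean square, the threshold moves to $\rho<1$, and the tail condition must hold for the noise or for the signal. We need no incoherence, spectral gap or noise density. The proof rests on an estimator of the characteristic function whose error bound is valid for every signal matrix. As a consequence, in the second setting one can estimate the loss of any Lipschitz denoiser, and select the best of several, without knowing the noise distribution.
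\end{abstract}
\maketitle

\section{Introduction}
Suppose that we see a single $m\times n$ matrix $X=M+E$, with $m\le n$. The matrix $M$ is deterministic and unknown. The entries $\epsilon_{ij}$ of $E$ are i.i.d.\ with mean zero, and their distribution $F$ is unknown as well. We would like to learn $F$, and then to use it to find an estimator $\hat M$ with small mean squared error
\[
\mse(\hat M):=\ee\Big[\frac1{mn}\|\hat M-M\|_F^2\Big].
\]

Most of what is known concerns one feature of $F$, its variance $\sigma^2$, which sets the threshold in Chatterjee's USVT algorithm \cite{Chatterjee}. Gavish and Donoho \cite{Gavish} estimated $\sigma$ from the median singular value of $X$. Azadkia \cite{Azadkia} bounded the error of this estimator for sub-Gaussian noise in terms of the nuclear norm of $M$, with no condition on the rank, and obtained an adaptive version of USVT. Ying \cite{Ying} gave a numerical method for finding the noise level when the spectrum of the signal has a few atoms.

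Methods that go beyond singular values need more than the variance. Montanari, Ruan and Yan \cite{MRY} estimate the noise density and use it to improve on spectral denoising, in a regime where the entries of $M$ are small compared with the noise. When the rank is proportional to $m$, He et al.\ \cite{He} propose an algorithm that exploits the shape of $F$, but they take $F$ as given. In this regime there is a basic obstacle to learning $F$: the noise entries cannot be approximated by residuals. Indeed, if $\rho m$ rows of $M$ are filled with independent draws from $F$, then every estimator has average $\mse$ at least $\rho\sigma^2/2$. The limiting singular value distribution of $X$ does not help either, since it depends on $F$ only through $\sigma$.

Unknown noise distributions have been identified under other kinds of structure. Kotlarski \cite{Kotlarski} and Schennach \cite{Schennach} use repeated measurements. Gassiat, Le Corff and Leh\'ericy \cite{GLL} use many samples of a signal of fixed dimension with light tails and dependent coordinates. Shah and Song \cite{ShahSong} use a monotone latent variable model for $M$. To our knowledge, it has not been known whether $F$ can be estimated under the sole assumption $\rank M\le\rho m$, for any fixed $\rho>0$.

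In this paper we show that it can, and we find the exact limits. If $M$ is otherwise arbitrary, the critical rank is $m/2$. At that rank even the sign of the skewness of $F$ is lost. If the entries of $M$ have bounded mean square, every $\rho<1$ is allowed. The tails have a sharp threshold too: decay like $\exp(-x/\log x)$ is enough, and decay like $\exp(-x/\log^2x)$ is not, however small $\rho$ is.

Section~\ref{sec:main} contains the results. Theorem~\ref{thm:main} is the characterization, Theorem~\ref{thm:cf} bounds the error of our estimator of the characteristic function, and Theorem~\ref{thm:M} treats the estimation of $M$. Section~\ref{sec:ex} constructs the examples behind the lower bounds, and Section~\ref{sec:proofs} has the proofs.

\section{Set up and Main Results}\label{sec:main}
We fix $\gamma\in(0,1]$ and assume throughout that $\gamma n\le m\le n$. The noise distribution belongs to
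\[
\mathcal F:=\Big\{F:\int x\,dF=0,\ \int x^6dF\le1\Big\}.
\]
The constant $1$ fixes the unit of measurement. The variance $\sigma^2\in[0,1]$ is unknown, and $F$ may be discrete or asymmetric.

\subsection{Definitions and Notation}
We write $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ for singular values, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The characteristic function of $F$ is $\varphi_F$, and $W_2$ is the quadratic Wasserstein distance. The empirical distribution of the $mn$ entries of $M$ is $H_M$.

\begin{definition}
A tail function is a nondecreasing map $w:[1,\infty)\to[0,\infty]$. A distribution obeys $w$ if it gives mass at most $e^{-w(x)}$ to $\{u:|u|>x\}$ for every $x\ge1$. We call $w$ light if
\[
\int_1^\infty\frac{w(x)}{x^2}\,dx=\infty .
\]
\end{definition}

Bounded, sub-Gaussian and sub-exponential tails correspond to light functions, while $w=0$ imposes no restriction. Let $\mathcal F_w$ be the set of $F\in\mathcal F$ that obey $w$. Let $\mathcal H_{B,\bar w}$ be the set of distributions that obey $\bar w$ and have second moment at most $B$. Both sets are weakly compact, and on $\mathcal F$ weak convergence is equivalent to convergence in $W_2$. We consider two classes of $m\times n$ signals,
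\begin{align*}
\mathcal M_n(\rho)&:=\{M:\rank M\le\lceil\rho m\rceil\},\\
\mathcal M_n(\rho,B,\bar w)&:=\{M\in\mathcal M_n(\rho):H_M\in\mathcal H_{B,\bar w}\}.
\end{align*}
The minimax risk over a class $\mathcal M$ is
\[
\mathcal R(\mathcal M,w):=\inf_{\hat F}\ \sup_{M\in\mathcal M,\,F\in\mathcal F_w}\ee\,W_2(\hat F(X),F).
\]

\subsection{Estimation of $F$}
The following is our main result.

\begin{theorem}\label{thm:main}
Fix $\rho\in(0,1]$, $B>0$ and tail functions $w,\bar w$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] $\mathcal R(\mathcal M_n(\rho),w)\to0$ if and only if $\rho<1/2$ and $w$ is light.
\item[(b)] $\mathcal R(\mathcal M_n(\rho,B,\bar w),w)\to0$ if and only if $\rho<1$ and at least one of $w,\bar w$ is light. In that case $H_M$ also has a uniformly consistent estimator in the L\'evy metric.
\item[(c)] If $w(x)=\bar w(x)=x^2$, both risks are at least $c/\sqrt{\log n}$ for large $n$, where $c>0$ depends only on $\rho$ and $B$.
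\end{enumerate}
When the condition in (a) or (b) fails, the corresponding risk is bounded away from zero.
\end{theorem}

For example, let the entries of $M$ lie in $[-1,1]$, as in \cite{Chatterjee}, and let $\rank M\le0.99m$. Then $F$ can be estimated consistently, uniformly over all of $\mathcal F$.

The main step is to estimate $\varphi_F$ near the origin. For $|t|\le1$ we have $|\varphi_F(t)|\ge1/2$, and
\begin{equation}\label{eq:ell}
\varphi_F(t)=\exp\Big(\ii\int_0^t\ell\Big),\qquad
\ell(t):=\frac{\ee[\epsilon_{11}e^{\ii t\epsilon_{11}}]}{\varphi_F(t)},\qquad|\ell(t)|\le2 .
\end{equation}
As in \cite{Kotlarski,Schennach}, we estimate $\ell$ and integrate. Those works use a second measurement of the signal. We replace it by a resolvent.

The input of the algorithm is a pair of $p\times q$ matrices $Z,R$, where $\gamma n/2\le p\le q$ and $n/2\le q\le n$. Write $j':=p+j$, let $\Av$ denote the average over $i\le p$ and $j\le q$, and put
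\[
\mathcal S(Z):=\frac1{\sqrt n}\begin{pmatrix}0&-Z\\Z^T&0\end{pmatrix},\qquad\delta:=n^{-1/16}.
\]
Let $\mathcal A$ be the set of analytic functions $b$ on $\{\re y>0\}$ with $|b(y)|\le2/\re y$. For each $|t|\le1$ we proceed as follows.

\begin{enumerate}
\item For $a\in[1,3]$, compute $G=(a\,\Id+\mathcal S(Z))^{-1}$ and the two partial traces $g_1=\frac1n\sum_{i\le p}G_{ii}$ and $g_2=\frac1n\sum_{j\le q}G_{j'j'}$.
\item For each trial variance $s\in[0,1]$ put $y_s(a)=\sqrt{(a+sg_1)(a+sg_2)}$. Put
\[
U(a)=\sqrt n\,\Av\big[G_{ij'}e^{\ii tR_{ij}}\big],\qquad V(a)=\Av\big[G_{ii}G_{j'j'}e^{\ii tR_{ij}}\big].
\]
\item Call $(s,z)\in[0,1]\times\{z\in\mathbb C:|z|\le2\}$ \emph{feasible} if some $b\in\mathcal A$ satisfies
\[
\sup_{a\in[1,3]}|U(a)-zV(a)-b(y_s(a))|\le\delta .
\]
Let $(\hat s,\hat\ell(t))$ be a feasible pair with the \emph{largest} $s$. If there is none, put $\hat\ell(t)=0$.
\end{enumerate}
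The output is $\hat\varphi(t)=\exp(\ii\int_0^t\hat\ell)$. Since $\mathcal A$ is compact, feasibility is a closed condition in $(t,Z,R,s,z)$, so breaking ties lexicographically gives a measurable estimator.

When $M$ has bounded mean square we simply take $Z=R=X$. Otherwise we first center the entries roughly. Fix $\rho<1/2$, let $r=\lceil\rho m\rceil$, and take $n$ large enough that $r<\lfloor m/2\rfloor$. Let $P\Sigma Q^T$ be the singular value decomposition of $X$ truncated to $r$ terms. We use the following result of Avron and Boutsidis \cite[Theorem 3.5]{AB}. If $P$ is $m\times r$ with orthonormal columns and $r<k\le m$, a deterministic algorithm finds a set $I$ of at most $k$ rows such that $P_I$ has rank $r$ and its pseudo-inverse satisfies
\begin{equation}\label{eq:AB}
\|P_I^+\|\le\frac{1+\sqrt{m/k}}{1-\sqrt{r/k}} .
\end{equation}
Enlarging $I$ preserves this bound. Choose in this way a set $I$ of $\lfloor m/2\rfloor$ rows of $P$ and a set $J$ of $\lfloor n/2\rfloor$ rows of $Q$. They split any $m\times n$ matrix $W$ into blocks $W_{11}=W_{IJ}$, $W_{12}=W_{IJ^c}$, $W_{21}=W_{I^cJ}$ and $W_{22}=W_{I^cJ^c}$. Define
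\begin{equation}\label{eq:pilot}
Y(W):=W_{21}W_{11}^T(n\,\Id+W_{11}W_{11}^T)^{-1}W_{12},\qquad R(W):=W_{22}-Y(W).
\end{equation}
This is a ridge version of the bi-cross-validation residual of Owen and Perry \cite{OP}, with blocks chosen from the data.

\begin{theorem}\label{thm:cf}
\begin{enumerate}
\item[(a)] Fix $\rho<1/2$ and run the algorithm with $Z=X_{22}$ and $R=R(X)$. There are positive constants $t_0,C,n_0$, depending only on $\gamma$ and $\rho$, such that for $n\ge n_0$, every $F\in\mathcal F$ and every matrix $M$,
\[
\ee\sup_{|t|\le t_0}|\hat\varphi(t)-\varphi_F(t)|\le C\Big(\frac{\lambda_{r+1}(M)}{\sqrt n}+\frac1{\log n}\Big).
\]
\item[(b)] Fix $\kappa,B>0$ and run the algorithm with $Z=R=X$. There are positive constants $t_0,C,n_0$, depending only on $\gamma,\kappa,B$, with the following property. If $n\ge n_0$, $F\in\mathcal F$, $\|M\|_F^2\le Bmn$, and at least $\kappa n$ of the $m$ singular values of $M$ lie in some interval of length $\eta\sqrt n$, then
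\[
\ee\sup_{|t|\le t_0}|\hat\varphi(t)-\varphi_F(t)|\le C\Big(\eta+\frac1{\log n}\Big).
\]
\end{enumerate}
\end{theorem}

Neither part has a rank assumption. The first term in (a) is $O(\|M\|_*/n^{3/2})$. Part (b) covers full rank signals such as $\sqrt n$ times an orthogonal matrix, and the algorithm need not know where the interval is.

Here is why the algorithm works. Up to a small error, $U-\ell V$ is a function in $\mathcal A$ evaluated at $y_{\sigma^2}(a)$, so it grows at most like $1/\re y$ near the imaginary axis. A cluster of singular values makes the corresponding function for $V$ as large as $1/(\re y)^2$. A wrong value of $z$ therefore leaves a singularity that is too strong. A trial variance above $\sigma^2$ only moves the argument away from the axis and cannot create such a singularity. This is the reason for taking the largest feasible $s$.

\subsection{Estimation of $M$}
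A \emph{denoiser} is a map $\Phi$ on $m\times n$ matrices with $\Phi(0)=0$. Its loss is $\mathcal L(\Phi):=\frac1{mn}\|\Phi(X)-M\|_F^2$. We consider denoisers that are Lipschitz in the Frobenius norm. These include soft thresholding of singular values, entrywise Lipschitz maps, and their compositions, but not hard thresholding. For Gaussian noise of known variance the loss is estimated by Stein's formula \cite{Stein}. The next theorem needs neither the variance nor the shape of the noise.

\begin{theorem}\label{thm:M}
Fix $\rho<1$ and $B,L>0$, and suppose that $w$ or $\bar w$ is light. There are randomized statistics $\hat{\mathcal L}(\Phi)$, computed from $X$ and $\Phi$, and numbers $\varepsilon_n\to0$ such that
\[
\ee|\hat{\mathcal L}(\Phi)-\mathcal L(\Phi)|\le\varepsilon_n
\]
for all $M\in\mathcal M_n(\rho,B,\bar w)$, all $F\in\mathcal F_w$ and all $L$-Lipschitz denoisers $\Phi$. Consequently, if $\Phi_1,\dots,\Phi_K$ are such denoisers, $\hat k$ minimizes $\hat{\mathcal L}(\Phi_k)$ and $\hat M=\Phi_{\hat k}(X)$, then
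\[
\mse(\hat M)\le\ee\min_{k\le K}\mathcal L(\Phi_k)+2K\varepsilon_n .
\]
\end{theorem}

The thresholds above are exact, but we do not determine the optimal rates. The positive parts of Theorems~\ref{thm:main} and~\ref{thm:M} use compactness, and Theorem~\ref{thm:main}(c) shows that no polynomial rate is possible in $W_2$, even with sub-Gaussian tails.

\section{Examples}\label{sec:ex}
All our examples are replicate models in the spirit of Neyman and Scott \cite{NS}. Divide the rows into $\lceil m/k\rceil$ groups of size at most $k$. For each group and each column, draw an independent \emph{level} $\mu$ and set the corresponding entries of $M$ equal to $\mu$. Then $\rank M\le\lceil m/k\rceil$. The data consist of at most $mn$ independent copies of $(\mu+\epsilon_1,\dots,\mu+\epsilon_k)$, or of parts of this vector.

\medskip\noindent\textbf{Example 1 (reflection).}
Let $k=2$ and let $\mu$ be uniform on $[-L,L]$. Let the noise distribution be $\frac13\delta_1+\frac23\delta_{-1/2}$ or its reflection. Both belong to every $\mathcal F_w$. With $\mu'=\mu+\epsilon_1+\epsilon_2$ we have
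\[
(\mu+\epsilon_1,\mu+\epsilon_2)=(\mu'-\epsilon_2,\mu'-\epsilon_1).
\]
The laws of $(\mu',\epsilon_1,\epsilon_2)$ and $(\mu,\epsilon_1,\epsilon_2)$ are within $1/L$ in total variation. So the two laws of $X$ are within $mn/L$, and $L$ is arbitrary.

\medskip\noindent\textbf{Example 2 (interlaced lattices).}
Let $k$ be arbitrary, and suppose that neither $w$ nor $\bar w$ is light. Put $w_*(x)=w(x)+\bar w(x)+8\log x$ and $x_l=\inf\{x\ge1:w_*(x)\ge l\}$ for $l\ge1$. Then
\[
\sum_l\frac1{x_l}=\int_1^\infty\frac{\#\{l:x_l<x\}}{x^2}\,dx\le\int_1^\infty\frac{w_*(x)}{x^2}\,dx<\infty .
\]
Following Ingham \cite{Ingham}, let $f$ be the even probability density proportional to
\[
\prod_{l\ge1}\Big(\frac{\sin(eu/x_l)}{eu/x_l}\Big)^2 .
\]
For $|u|\ge1$ at least $\lfloor w_*(|u|)\rfloor$ factors are at most $e^{-2}$, so $f(u)\le Ce^{-w_*(|u|)}$. The Fourier transform of $f$ is supported in $[-A,A]$, where $A=2e\sum_l1/x_l$. Fix $0<h<2\pi/((k+1)A)$. For $\theta\in\{0,h/2\}$ put
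\[
F_\theta=h\sum_{u\in\theta+h\mathbb Z}f(u)\delta_u .
\]
These measures are symmetric, and by Poisson summation they have mass one. Let the level and the noise both have distribution $F_\theta$. The observed vector then lies in $(h\mathbb Z)^k$, and it equals $(z_1,\dots,z_k)$ with probability
\begin{equation}\label{eq:poisson}
h^{k+1}\sum_{\mu\in\theta+h\mathbb Z}f(\mu)\prod_{i=1}^kf(z_i-\mu)=h^k\int f(\mu)\prod_{i=1}^kf(z_i-\mu)\,d\mu .
\end{equation}
This is again Poisson summation, since the integrand has its spectrum in $[-(k+1)A,(k+1)A]$. The law of $X$ is thus exactly the same for both values of $\theta$, although $W_2(F_0,F_{h/2})\ge h/2$.

\medskip\noindent\textbf{Example 3 (Gaussian lattices).}
Repeat Example 2 with the standard normal density $f$ and $h=c_1/\sqrt{\log n}$, normalizing $F_\theta$ to have mass one. By Poisson summation, a Riemann sum of mesh $h$ for a Gaussian function of variance at least $1/(k+1)$ has relative error $O(e^{-2\pi^2/((k+1)h^2)})$. This is $O(n^{-3})$ if $c_1=c_1(k)$ is small. The normalizing constants are then $1+O(n^{-3})$, and \eqref{eq:poisson} holds up to such a factor, uniformly in $z$. So the two laws of $X$ are within $O(1/n)$ in total variation.

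\section{Proofs}\label{sec:proofs}
The letters $c$ and $C$ denote positive constants that depend only on the parameters fixed in the statement being proved, and whose values vary between occurrences. We assume that $n$ is large, and we use two standard facts.

The first is Levinson's uniqueness theorem \cite[Chapter VII.A]{Koosis}. \emph{Let $\nu$ be a finite complex measure with $|\nu|(\{|u|>x\})\le Ce^{-w(x)}$ for $x\ge1$, where $w$ is light. If the Fourier transform of $\nu$ vanishes on a nonempty open interval, then $\nu=0$.} In particular, a distribution that obeys a light tail function has a characteristic function that is nonzero on a dense set.

The second is that, uniformly over $F\in\mathcal F$,
\begin{equation}\label{eq:norm}
\pp(\|E\|>C\sqrt n)\le Cn^{-1/2}.
\end{equation}
Indeed, deleting the entries of modulus above $n^{5/12}$ changes $E$ with probability at most $n^{-1/2}$, and changes each mean by at most $n^{-25/12}$. The truncated matrix has expected norm at most $C\sqrt n$ by Lata{\l}a's theorem \cite{Latala}, because its fourth moments are bounded. By Talagrand's inequality for convex Lipschitz functions \cite{Talagrand}, its norm exceeds its mean by $\sqrt n$ with probability at most $Ce^{-cn^{1/6}}$.

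We also need the deterministic counterparts of $U$, $V$ and $y_s$. Fix $F$, $t$ and two $p\times q$ matrices $N,D$. They play the roles of the means of $Z$ and $R$. For $\re y>0$ put
\[
\Gamma(y)=(y\,\Id+\mathcal S(N))^{-1},\qquad\tau_1(y)=\frac1n\sum_{i\le p}\Gamma_{ii}(y),\qquad\tau_2(y)=\frac1n\sum_{j\le q}\Gamma_{j'j'}(y),
\]
and define
\begin{align*}
b_0(y)&=\varphi_F(t)\sqrt n\,\Av\big[\Gamma_{ij'}(y)e^{\ii tD_{ij}}\big],\\
v(y)&=\varphi_F(t)\Av\big[\Gamma_{ii}(y)\Gamma_{j'j'}(y)e^{\ii tD_{ij}}\big],\\
T_s(y)&=\sqrt{y+(s-\sigma^2)\tau_1(y)}\,\sqrt{y+(s-\sigma^2)\tau_2(y)}\qquad(s\ge\sigma^2),
\end{align*}
with principal square roots. Let $\bar g_1,\bar g_2\in[0,1]$ be the expectations of $g_1,g_2$ when $Z-N$ has i.i.d.\ entries with distribution $F$. Put
\[
\alpha=a+\sigma^2\bar g_2,\qquad\beta=a+\sigma^2\bar g_1,\qquad\omega=\omega(a)=\sqrt{\alpha\beta}.
\]
The function $\omega$ is continuous and $a\le\omega(a)\le a+1$, so its range contains $[2,3]$. For arbitrary $Z,R$ define the discrepancy
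\begin{multline*}
\mathcal D(Z,R):=\sup_{a\in[1,3],\ s\in[\sigma^2,1]}\Big\{|U(a)-b_0(\omega)-\ell(t)v(\omega)|\\
+|V(a)-v(\omega)|+|y_s(a)-T_s(\omega)|\Big\}.
\end{multline*}
Lemma~\ref{lem:exp} below shows that $\mathcal D$ is small, and Lemma~\ref{lem:cont} shows that a small $\mathcal D$ makes $\hat\ell(t)$ accurate.

\subsection{Proof of Theorem~\ref{thm:cf}}
\begin{proof}
In part (a) put $\eta=\lambda_{r+1}(M)/\sqrt n$. By \eqref{eq:ell}, the supremum in the theorem is at most $C\int_{-t_0}^{t_0}|\hat\ell-\ell|$. So in both parts it is enough to prove, for each $|t|\le t_0$, that
\begin{equation}\label{eq:goal}
\ee|\hat\ell(t)-\ell(t)|\le C(\eta+1/\log n).
\end{equation}
Since $|\hat\ell-\ell|\le4$, we may assume that $\eta\le1$.

\emph{Part (b).} Take $N=D=M$. By Lemma~\ref{lem:exp} and Markov's inequality, $\mathcal D(X,X)\le\delta/8$ except with probability $Cn^{-1/16}$. The smallest singular value in the cluster is $x\sqrt n$ with $x\le\sqrt{B/\kappa}$. Lemma~\ref{lem:cont} now gives \eqref{eq:goal}.

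\emph{Part (a).} The pair $(I,J)$ depends on the noise, but it takes at most $4^n$ values. By Lemma~\ref{lem:dec} there is a copy $\tilde E$ of $E$ that is independent of $(I,J)$ and satisfies $\ee\|E-\tilde E\|_F\le2n^{7/8}$. Put $\tilde X=M+\tilde E$, and split it using the same sets $I,J$. Take
\[
N=M_{22},\qquad D=M_{22}-Y(\tilde X).
\]
Condition on $(I,J)$ and on the entries of $\tilde E$ outside $I^c\times J^c$. Then $N$ and $D$ are fixed, the entries of $\tilde E_{22}$ are i.i.d.\ with distribution $F$, and
\[
\tilde X_{22}=N+\tilde E_{22},\qquad R(\tilde X)=D+\tilde E_{22}.
\]
Hence Lemma~\ref{lem:exp} gives $\ee\,\mathcal D(\tilde X_{22},R(\tilde X))\le Cn^{-1/8}$.

We now work on the event that $\|E\|$ and $\|\tilde E\|$ are at most $C\sqrt n$. By \eqref{eq:norm} its complement has probability $O(n^{-1/2})$. On this event $\lambda_{r+1}(X)\le C\sqrt n$ by Weyl's inequality, so both $X$ and $\tilde X$ are within $C\sqrt n$ of $P\Sigma Q^T$ in operator norm. Put $A=P_{I^c}P_I^+$ and $A'=(Q_{J^c}Q_J^+)^T$. Their norms are bounded, by \eqref{eq:AB} and $\rho<1/2$. Since $AP_I=P_{I^c}$ and $Q_J^TA'=Q_{J^c}^T$, both $X$ and $\tilde X$ satisfy the hypothesis of Lemma~\ref{lem:pilot}. That lemma gives
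\[
\|D\|_F\le\sqrt n\,(\|R(\tilde X)\|+\|\tilde E\|)\le Cn .
\]
Together with the Lipschitz bound in Lemma~\ref{lem:exp}, it also gives
\[
\mathcal D(X_{22},R(X))\le\mathcal D(\tilde X_{22},R(\tilde X))+\frac Cn\|E-\tilde E\|_F .
\]
The right side has expectation $O(n^{-1/8})$. So, except with probability $Cn^{-1/16}$, we have both $\|D\|_F\le Cn$ and $\mathcal D(X_{22},R(X))\le\delta/8$.

Finally, $\lambda_{r+1}(N)\le\lambda_{r+1}(M)$. Thus $N/\sqrt n$ has at least $\lceil m/2\rceil-r\ge cn$ singular values in $[0,\eta]$, where we have used $\rho<1/2$ a second time. Lemma~\ref{lem:cont} with $x=0$ gives \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Sufficiency in (a).} The map $F\mapsto\varphi_F|_{[-t_0,t_0]}$ from the compact set $\mathcal F_w$ to $C[-t_0,t_0]$ is continuous. It is injective by Levinson's theorem, so its inverse is uniformly continuous. Let $\hat F$ be a point of $\mathcal F_w$ whose image is closest to $\hat\varphi$, up to $1/n$. It can be chosen measurably from a countable dense subset. Since $\lambda_{r+1}(M)=0$, Theorem~\ref{thm:cf}(a) shows that $W_2(\hat F,F)\to0$ in probability, uniformly in $M$ and $F$. As $W_2\le2$ on $\mathcal F$, the risk tends to zero.

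\emph{Sufficiency in (b).} On the compact set $\mathcal K=\mathcal F_w\times\mathcal H_{B,\bar w}$ consider the continuous map
\[
(F,H)\mapsto\big(\varphi_F|_{[-t_0,t_0]},\ \varphi_F\varphi_H\big)\in C[-t_0,t_0]\times L^1(e^{-|t|}dt).
\]
Its value at $(F,H_M)$ has a uniformly consistent estimator. For the first coordinate, use Theorem~\ref{thm:cf}(b) with $\eta=0$, since $M$ has at least $cn$ zero singular values. For the second, use $\frac1{mn}\sum_{ij}e^{\ii tX_{ij}}$, which is unbiased and has variance at most $1/(mn)$.

The map is also injective. If $w$ is light, the first coordinate determines $F$. Since $\varphi_F\ne0$ on a dense set, the second then determines $H$. If $\bar w$ is light, the two coordinates determine $\varphi_H$ near zero, and hence $H$. Since $\varphi_H\ne0$ on a dense set, they then determine $F$. The argument for (a) now gives a uniformly consistent estimator $(\hat F,\hat H)\in\mathcal K$ of $(F,H_M)$.

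\emph{Lower bounds.} Suppose that two priors on $\mathcal M$, combined with noise distributions $F,F'\in\mathcal F_w$, give laws of $X$ within $1/2$ in total variation. Then the triangle inequality gives $\mathcal R(\mathcal M,w)\ge W_2(F,F')/4$.

Example 1 settles the case $\rho\ge1/2$ of (a). For the case $\rho=1$ of (b), take two different centered distributions on $[-c,c]$ with $c=\min(1,\sqrt B)$. Use one for the noise and the other for i.i.d.\ entries of $M$. Exchanging them leaves the law of $X$ unchanged.

Next suppose that neither $w$ nor $\bar w$ is light, and take Example 2 with $k=\lceil1/\rho\rceil$. If $\xi\sim F_\theta$, then $\ee[\xi^6e^{(w+\bar w)(|\xi|)};|\xi|\ge1]<\infty$. So for a small $c_0\in(0,1]$ and both values of $\theta$,
\begin{equation}\label{eq:scale}
\ee(c_0\xi)^6\le1,\qquad\ee(c_0\xi)^2\le\frac B{16},\qquad\ee\big[e^{(w+\bar w)(c_0|\xi|)};c_0|\xi|>1\big]\le\frac1{16}.
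\end{equation}
Multiply the levels and the noise by $c_0$. By Markov's inequality, both noise distributions lie in $\mathcal F_w$. Also, with probability at least $7/8$ we have $\int u^2dH_M\le B$ and $\int_{|u|>1}e^{\bar w(|u|)}dH_M\le1$, and then $M\in\mathcal M_n(\rho,B,\bar w)$. After conditioning the priors on this event, the two laws of $X$ are within $1/4$. Hence the risk is at least $c_0h/8$ for every $n$. This finishes (b), and the case $\bar w=0$ finishes (a).

For (c), apply the same argument to Example 3. There $\ee e^{\xi^2/4}$ is bounded uniformly in $h\le1$, so \eqref{eq:scale} holds with $c_0$ independent of $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:M}}
\begin{proof}
Here $o(1)$ denotes a term whose expected absolute value tends to zero, uniformly in $M$, $F$ and $\Phi$. Both $\|E\|_F^2/(mn)$ and $\langle E,X\rangle/(mn)$ equal $\sigma^2+o(1)$. Therefore
\[
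\mathcal L(\Phi)=\frac{\|\Phi(X)-X\|_F^2}{mn}-\sigma^2+2\Theta+o(1),\qquad\Theta:=\frac{\langle E,\Phi(X)\rangle}{mn}.
\]
Let $(\hat F,\hat H)\in\mathcal K$ be the estimator from the previous proof. The variance of $\hat F$ is $\sigma^2+o(1)$, so it remains to estimate $\Theta$. We reduce this to scalar problems and invert the noise in each of them, as is done for a known discrete channel in \cite{DUDE}.

\emph{Step 1.} Let $\Omega$ be a uniformly random set of $n$ cells, independent of $X$. By H\"older's inequality, the average of $\ee|\epsilon_e\Phi(X)_e|^{4/3}$ over all cells $e$ is bounded. Truncation and Chebyshev's inequality then give
\[
\Theta=\frac1n\sum_{e\in\Omega}\epsilon_e\Phi(X)_e+o(1).
\]
For $e\in\Omega$ and $u\in\mathbb R$, form the matrix that equals $X$ off $\Omega$, equals $u$ at $e$, and vanishes on $\Omega\setminus\{e\}$. Let $h_e(u)$ be entry $e$ of its image under $\Phi$. The function $h_e$ is $L$-Lipschitz.

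Take $e$ uniform in $\Omega$. Given $X$ and $\Omega\setminus\{e\}$, it is uniform over the other cells, so
\[
\ee\big(h_e(X_e)-\Phi(X)_e\big)^2\le\frac{L^2\,\ee\sum_{e'\in\Omega\setminus\{e\}}X_{e'}^2}{mn-n+1}\le\frac Cm .
\]
In particular $\ee\,h_e(M_e)^2\le C$. Given $\Omega$ and the entries of $X$ off $\Omega$, the functions $h_e$ are fixed. The variables $\epsilon_eh_e(X_e)$ are then independent, with variances at most $2h_e(M_e)^2+2L^2$. Hence
\begin{equation}\label{eq:theta}
\Theta=\frac1n\sum_{e\in\Omega}\Lambda_e^F(M_e)+o(1),\qquad\Lambda_e^F(u):=\int x\,h_e(u+x)\,dF(x).
\end{equation}
The function $\Lambda^F_e$ is $L$-Lipschitz. Since $F$ is centered, we may replace $h_e(u+x)$ by $h_e(u+x)-h_e(u)$. This shows that $|\Lambda_e^F|\le L$ and that $|\Lambda_e^F-\Lambda_e^{F'}|\le2L\,W_2(F,F')$ for $F,F'\in\mathcal F$.

\emph{Step 2.} Fix a positive integer $d$. For integers $|l|\le d^2$ put $\chi_l(u)=(1-|du-l|)_+$. Then
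\begin{equation}\label{eq:hat}
\Big|\Lambda_e^F(u)-\sum_l\Lambda_e^F(l/d)\chi_l(u)\Big|\le\frac Ld+2L\,\mathbf 1\{|u|>d\}.
\end{equation}
For a family $\psi=(\psi_l)$ of real trigonometric polynomials with arbitrary real frequencies, put
\[
\psi_l^F(u)=\int\psi_l(u+x)\,dF(x),\qquad\Delta_\psi(F,H)=\sum_l\int|\psi_l^F-\chi_l|\,dH .
\]
The function $\Delta_\psi$ is continuous on $\mathcal K$.

We claim that $\inf_\psi\Delta_\psi(F,H)=0$ at every point of $\mathcal K$. Suppose that $\zeta\in L^\infty(H)$ annihilates all functions of the form $\psi_l^F$. Then the Fourier transform of $\zeta\,dH$ vanishes wherever $\varphi_F\ne0$. If $w$ is light, that set is dense. If $\bar w$ is light, we use that it contains $[-1,1]$ and apply Levinson's theorem. In both cases $\zeta=0$, and the claim follows from the Hahn--Banach theorem.

By compactness there is a finite list of families $\psi$, independent of $n$, such that $\min_\psi\Delta_\psi<1/d$ on $\mathcal K$. Let $\hat\psi$ attain this minimum at $(\hat F,\hat H)$, so that $\Delta_{\hat\psi}(F,H_M)\le1/d+o(1)$. Define
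\[
\hat\Theta_d=\frac1n\sum_{e\in\Omega}\sum_l\Lambda_e^{\hat F}(l/d)\,\hat\psi_l(X_e).
\]
Replacing $\Lambda_e^{\hat F}$ by $\Lambda_e^F$ changes this by $o(1)$. For each fixed $\psi$, replacing $\psi_l(X_e)$ by $\psi_l^F(M_e)$ costs $o(1)$, by the conditional independence in Step 1. Replacing $\psi_l^F(M_e)$ by $\chi_l(M_e)$ then costs at most $L\Delta_\psi(F,H_M)+o(1)$, because $\Omega$ is a uniform sample. The list is finite, so these bounds also hold for $\hat\psi$.

Since $H_M(\{|u|>d\})\le B/d^2$, we conclude from \eqref{eq:theta} and \eqref{eq:hat} that
\[
\limsup_{n\to\infty}\ \sup_{M,F,\Phi}\ee|\hat\Theta_d-\Theta|\le C/d .
\]
Letting $d=d_n\to\infty$ slowly enough proves the first assertion. The second follows from $\mathcal L(\Phi_{\hat k})\le\min_k\mathcal L(\Phi_k)+2\max_k|\hat{\mathcal L}(\Phi_k)-\mathcal L(\Phi_k)|$.
\end{proof}

\subsection{Proofs of the lemmas}
The first lemma is a form of the principle that a choice carrying little information causes little bias; compare \cite{RZ}.

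\begin{lemma}\label{lem:dec}
Let $E$ have at most $n^2$ entries, i.i.d.\ with distribution $F\in\mathcal F$.
\begin{enumerate}
\item[(i)] If $S=S(E)$ takes at most $4^n$ values, then on an extended probability space there is a copy $\tilde E$ of $E$, independent of $S$, with $\ee\|E-\tilde E\|_F\le2n^{7/8}$.
\item[(ii)] For any family of at most $2^n$ real $L$-Lipschitz functions $f_k$,
\[
\ee\max_k|f_k(E)-\ee f_k(E)|\le2Ln^{7/8}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Marton's inequality \cite{Marton} says that a law with relative entropy $h$ with respect to a product law on $d$ coordinates can be coupled with it so that the expected number of differing coordinates is at most $\sqrt{dh/2}$. The law of $E$ given $S=s$ has relative entropy $-\log\pp(S=s)$ with respect to the law of $E$. Use this coupling for each $s$ to define $\tilde E$. Its conditional law does not depend on $s$. By Jensen's inequality, the expected number of differing entries is at most $(n^2\log(4^n)/2)^{1/2}\le n^{3/2}$. By the Cauchy--Schwarz inequality,
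\[
\ee\|E-\tilde E\|_F^2\le\Big(\sum_{ij}\ee(\epsilon_{ij}-\tilde\epsilon_{ij})^4\Big)^{1/2}n^{3/4}\le4n^{7/4}.
\]
This proves (i). For (ii), center the $f_k$ and let $S=(k,\varsigma)$ record the maximizing index and the sign of $f_k(E)$. Then $\ee[\varsigma f_k(\tilde E)]=0$ by independence, so the expected maximum equals $\ee[\varsigma(f_k(E)-f_k(\tilde E))]\le2Ln^{7/8}$.
\end{proof}

The approximation of $\ee G$ in the next proof is the classical one for information-plus-noise matrices \cite{DS}. Such subordination relations were used for spectral deconvolution in \cite{ATV}. We derive it here because the error must be uniform over all $N$.

\begin{lemma}\label{lem:exp}
For all $N,D$, all $F\in\mathcal F$ and $|t|\le1$, the function $\mathcal D$ is $(C/n)$-Lipschitz in $(Z,R)$ for the Frobenius norm. If the $p\times q$ matrix $E$ has i.i.d.\ entries with distribution $F$, then
\[
\ee\,\mathcal D(N+E,D+E)\le Cn^{-1/8}.
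\]
The constant $C$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
\emph{Concentration.} Since $\mathcal S(Z)$ is skew-symmetric and $a\ge1$, we have $\|G\|\le1$ and $\|G\|_F\le\sqrt{2n}$. The resolvent identity gives
\[
\|G(Z)-G(\tilde Z)\|_F\le\sqrt{2/n}\,\|Z-\tilde Z\|_F .
\]
By the Cauchy--Schwarz inequality, each of $U,V,g_1,g_2$ is therefore $(C/n)$-Lipschitz in $(Z,R)$. This proves the first assertion. As $\partial_aG=-G^2$, these four quantities are also $C$-Lipschitz in $a$.

From now on $Z=N+E$ and $R=D+E$. Apply Lemma~\ref{lem:dec}(ii) to real and imaginary parts, on a grid of values of $a$ with mesh $1/n$. This gives
\begin{equation}\label{eq:conc}
\ee\sup_a\big(|U-\ee U|+|V-\ee V|+|g_1-\bar g_1|+|g_2-\bar g_2|\big)\le Cn^{-1/8}.
\end{equation}
Next apply it to the signed sums $\frac1n\sum_{i\le p}\pm G_{ii}$, and separately to $\frac1n\sum_{j\le q}\pm G_{j'j'}$. For each $a$ we get
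\begin{equation}\label{eq:diag}
\frac1n\sum_{k\le p+q}\ee|G_{kk}-\ee G_{kk}|\le Cn^{-1/8}.
\end{equation}
By \eqref{eq:conc}, it remains to compute the four expectations, uniformly in $a$.

\emph{The expected resolvent.} Write $\partial$ for the derivative in $Z_{ij}$. Then
\begin{equation}\label{eq:der}
\partial G=n^{-1/2}G(e_ie_{j'}^T-e_{j'}e_i^T)G,\qquad\|\partial^2G\|\le2/n .
\end{equation}
For a vector-valued function $f$, Taylor's formula gives
\[
\ee[\epsilon_{ij}f(\epsilon_{ij})]=\sigma^2\ee f'(\epsilon_{ij})+O(\sup\|f''\|).
\]
Row $i$ of $\mathcal S(E)G$ is $-n^{-1/2}\sum_j\epsilon_{ij}G_{j'\cdot}$. With errors measured in the Euclidean norm, its expectation is thus
\[
\sigma^2\ee[g_2G_{i\cdot}]-\frac{\sigma^2}n\ee\sum_jG_{j'i}G_{j'\cdot}+O(n^{-1/2})=\sigma^2\bar g_2\,\ee G_{i\cdot}+O(n^{-1/8}).
\]
Here we used \eqref{eq:conc} and $\|\sum_jG_{j'i}G_{j'\cdot}\|\le\|G\|^2\le1$. In the same way, row $j'$ has expectation $\sigma^2\bar g_1\ee G_{j'\cdot}+O(n^{-1/8})$. Let
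\[
\Pi=\big(\operatorname{diag}(\alpha\,\Id_p,\beta\,\Id_q)+\mathcal S(N)\big)^{-1},
\]
which has norm at most one. Taking expectations in $(a\,\Id+\mathcal S(N))G+\mathcal S(E)G=\Id$ shows that each row of $\Pi^{-1}\ee G-\Id$ has norm $O(n^{-1/8})$. Therefore
\begin{equation}\label{eq:Pi}
\|\ee G-\Pi\|_F\le Cn^{3/8}.
\end{equation}
Rescaling the two blocks, we find that
\[
\Pi_{ii}=\sqrt{\beta/\alpha}\,\Gamma_{ii}(\omega),\qquad\Pi_{j'j'}=\sqrt{\alpha/\beta}\,\Gamma_{j'j'}(\omega),\qquad\Pi_{ij'}=\Gamma_{ij'}(\omega).
\]

\emph{The three terms of $\mathcal D$.} By \eqref{eq:Pi}, uniformly in $s$,
\begin{align*}
a+s\bar g_1&=\beta+(s-\sigma^2)\bar g_1=\sqrt{\beta/\alpha}\,\big(\omega+(s-\sigma^2)\tau_1(\omega)\big)+O(n^{-1/8}),\\
a+s\bar g_2&=\alpha+(s-\sigma^2)\bar g_2=\sqrt{\alpha/\beta}\,\big(\omega+(s-\sigma^2)\tau_2(\omega)\big)+O(n^{-1/8}).
\end{align*}
The left sides lie in $[1,4]$. Multiplying and taking square roots controls $y_s-T_s(\omega)$.

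By \eqref{eq:diag} and \eqref{eq:Pi},
\begin{equation}\label{eq:prod}
\ee\Av|G_{ii}G_{j'j'}-\Gamma_{ii}(\omega)\Gamma_{j'j'}(\omega)|\le Cn^{-1/8}.
\end{equation}
Hence $\ee V=v(\omega)+O(n^{-1/8})$.

Finally, regard $f=\sqrt n\,G_{ij'}$ as a function of $\epsilon_{ij}$, with the other entries fixed. By \eqref{eq:der}, $f'=G_{ii}G_{j'j'}-G_{ij'}^2$ and $|f''|\le2/\sqrt n$. Expanding at $\epsilon_{ij}=0$ gives
\begin{align*}
\ee[fe^{\ii t\epsilon_{ij}}]&=\varphi_F(t)\big(\ee f(0)+\ell(t)\ee f'(0)\big)+O(n^{-1/2})\\
&=\varphi_F(t)\big(\ee f+\ell(t)\ee f'\big)+O(n^{-1/2}).
\end{align*}
Multiply by $e^{\ii tD_{ij}}$ and average. Using \eqref{eq:Pi}, \eqref{eq:prod} and $\Av G_{ij'}^2\le1/q$, we obtain $\ee U=b_0(\omega)+\ell(t)v(\omega)+O(n^{-1/8})$.
\end{proof}

\begin{lemma}\label{lem:cont}
Fix $\kappa\in(0,1]$ and $K\ge1$, and let $t_0=\kappa^2\sqrt\gamma/(64K)$. Suppose that $\|D\|_F\le Kn$, and that at least $\kappa n$ of the $p$ singular values of $N/\sqrt n$ are within $\eta$ of a point $x\in[0,K]$. If $|t|\le t_0$ and $\mathcal D(Z,R)\le\delta/8$, then
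\[
|\hat\ell(t)-\ell(t)|\le C(\eta+1/\log n),
\]
where $C$ depends only on $\gamma,\kappa,K$.
\end{lemma}

\begin{proof}
\emph{The truth is feasible.} Since $\|\Gamma(y)\|\le1/\re y$, the $p\times q$ corner of $\Gamma(y)$ has Frobenius norm at most $\sqrt p/\re y$. It follows that
\[
|b_0(y)|\le\frac{\sqrt{n/q}}{\re y},\qquad|v(y)|\le\frac1{(\re y)^2}.
\]
In particular $b_0\in\mathcal A$. By Cauchy's estimate, every member of $\mathcal A$ is $8$-Lipschitz on $[1,\infty)$. Since $T_{\sigma^2}(y)=y$ and $8\mathcal D\le\delta$, the pair $(\sigma^2,\ell)$ is feasible. Hence $\hat s\ge\sigma^2$.

\emph{An analytic function that is small on a segment.} Let $x_1,\dots,x_p$ be the singular values of $N/\sqrt n$. Then
\begin{equation}\label{eq:tau}
\tau_1(y)=\frac1{2n}\sum_{k=1}^p\Big(\frac1{y-\ii x_k}+\frac1{y+\ii x_k}\Big),\qquad\tau_2(y)=\tau_1(y)+\frac{q-p}{ny}.
\end{equation}
Both have positive real part. For $z_1,z_2$ in the right half-plane we have $\re(\sqrt{z_1}\sqrt{z_2})\ge\sqrt{\re z_1\re z_2}$, because $\cos^2\frac{\theta_1+\theta_2}2\ge\cos\theta_1\cos\theta_2$. As $\hat s\ge\sigma^2$, the map $T_{\hat s}$ is therefore analytic on the right half-plane and satisfies $\re T_{\hat s}(y)\ge\re y$.

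Let $\hat b\in\mathcal A$ witness the feasibility of $(\hat s,\hat\ell)$, and define
\[
h(y)=b_0(y)-\hat b(T_{\hat s}(y))+(\ell-\hat\ell)v(y).
\]
This function is analytic on the right half-plane, and
\begin{equation}\label{eq:h}
|h(y)-(\ell-\hat\ell)v(y)|\le4/\re y .
\end{equation}
Feasibility gives $|h(\omega(a))|\le\delta+8\mathcal D\le2\delta$ for all $a$. Thus $|h|\le2\delta$ on $[2,3]$.

\emph{Continuation towards the cluster.} Put $d=|\hat\ell-\ell|$ and $u=\eta+K_1/\log n$, where $K_1$ is chosen below. We may assume that $u\le1$, since $d\le4$. Let $y_*=u+\ii x$. On the half-plane $\re y>u/2$ we have $|h|\le A:=8/u+4d/u^2$.

Let $\varpi$ be the harmonic measure of $[2,3]$ in this half-plane slit along $[2,3]$. Comparison with the slit disc $|y-5/2|<2$ shows that $\varpi\ge c$ on the circle $|y-5/2|=1$. The function $\log|(y+5/2-u)/(y-5/2)|$ is at most $\log6$ on that circle, and it vanishes on the line $\re y=u/2$ and at infinity. By the maximum principle outside the circle,
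\[
\varpi(y_*)\ge c\log\frac{25/4+x^2}{(5/2-u)^2+x^2}\ge cu .
\]
Since $\log|h|$ is subharmonic and bounded above, and $A\ge2$, we get
\[
|h(y_*)|\le A(2\delta/A)^{\varpi(y_*)}\le A\delta^{cu}\le Ae^{-cK_1/16}.
\]
Choose $K_1$ so that the last factor is at most $\kappa^2/512$.

\emph{The singularity of $v$.} Since $u\ge\eta$, \eqref{eq:tau} shows that $\tau_1(y_*)$ and $\tau_2(y_*)$ have real part at least $\kappa/(4u)$. Also $\Av[\Gamma_{ii}\Gamma_{j'j'}]=n^2\tau_1\tau_2/(pq)$ and $\Av|D_{ij}|\le2K/\sqrt\gamma$. Therefore
\[
|v(y_*)|\ge\frac12\Big(\frac{\kappa^2}{16u^2}-\frac{|t|\Av|D_{ij}|}{u^2}\Big)\ge\frac{\kappa^2}{64u^2}.
\]
Combining this with \eqref{eq:h} gives
\[
\frac{\kappa^2d}{64u^2}-\frac4u\le|h(y_*)|\le\frac{\kappa^2}{64u}+\frac{\kappa^2d}{128u^2}.
\]
Hence $d\le Cu$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Fix $I,J$ and matrices $A,A'$ of norm at most $K$. Suppose that $W$ satisfies
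\[
\|W_{I^c\cdot}-AW_{I\cdot}\|\le K\sqrt n,\qquad\|W_{\cdot J^c}-W_{\cdot J}A'\|\le K\sqrt n,
\]
and that $\tilde W$ satisfies the same bounds. Then the residual \eqref{eq:pilot} obeys
\[
\|R(W)\|\le C\sqrt n,\qquad\|R(W)-R(\tilde W)\|_F\le C\|W-\tilde W\|_F,
\]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
After dividing $W$ and $\tilde W$ by $\sqrt n$, we may replace $n$ by $1$ in \eqref{eq:pilot} and in the statement. Put
\[
\mathsf H=\begin{pmatrix}\Id&W_{11}\\W_{11}^T&-\Id\end{pmatrix},\qquad\mathsf L=\begin{pmatrix}0&W_{21}\end{pmatrix},\qquad\mathsf K=\begin{pmatrix}W_{12}\\0\end{pmatrix}.
\]
The matrix $\mathsf H^2$ is block diagonal with blocks $\Id+W_{11}W_{11}^T$ and $\Id+W_{11}^TW_{11}$. So $\|\mathsf H^{-1}\|\le1$ and $Y(W)=\mathsf L\mathsf H^{-1}\mathsf K$. Moreover,
\[
\mathsf L=\begin{pmatrix}A&0\end{pmatrix}\mathsf H+\begin{pmatrix}-A&W_{21}-AW_{11}\end{pmatrix},\qquad
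\mathsf K=\mathsf H\begin{pmatrix}0\\A'\end{pmatrix}+\begin{pmatrix}W_{12}-W_{11}A'\\A'\end{pmatrix}.
\]
The last term in each identity has bounded norm. Hence $\mathsf L\mathsf H^{-1}$ and $\mathsf H^{-1}\mathsf K$ have bounded norm, and $\|Y(W)-AW_{12}\|\le C$. Since $\|W_{22}-AW_{12}\|\le K$, the first bound follows. The second follows from the identity
\[
Y(W)-Y(\tilde W)=\mathsf L\mathsf H^{-1}(\mathsf K-\tilde{\mathsf K})+\mathsf L\mathsf H^{-1}(\tilde{\mathsf H}-\mathsf H)\tilde{\mathsf H}^{-1}\tilde{\mathsf K}+(\mathsf L-\tilde{\mathsf L})\tilde{\mathsf H}^{-1}\tilde{\mathsf K}.\qedhere
\]
\end{proof}

\end{document}
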